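\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\WW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\rcyc}{\rho^{\mathrm{cyc}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\env}{env}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Compositions and Averages of Many Projections:\\
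Optimal Recovery of Least Squares Solutions\\ from Limit Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine how accurately the limit cycles of projection methods locate a least squares solution. This gives an exact quantitative answer to a question of C.~Byrne, which Wang and Bauschke settled for two sets. Consider $m\geq3$ closed convex sets in a Hilbert space, one of them bounded, and the equally weighted sum of squared distances to them. The cycles of all periodic orderings of the projections, with repetitions allowed, determine a point that minimizes this sum up to an explicit factor $\rho_m\in(1,4)$, where $\rho_m=4-32/(3\sqrt m)+O(1/m)$. In dimension at least $m$, no rule based on the cycles guarantees a smaller factor. The factor is approached by the centroid of one cycle of a long random ordering that avoids recently used sets. The extremal sets are built from facets of a permutohedron. If each set is used exactly once per period, then the best factor is $\frac14\big(1+\sqrt{(m+1)/3}\,\big)^2$ in dimension at least $m^2+m$, and the barycenter of the cycles attains it.
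\end{abstract}

\section{Introduction}

We work in a real Hilbert space $\HH$, whose inner product and norm are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. Let $I:=\{1,\dots,m\}$. By a \emph{family} we mean an $m$-tuple $(C_j)_{j\in I}$ of nonempty closed convex subsets of $\HH$, at least one of which is bounded. The sets need not intersect. We write $P_j$ for the projection onto $C_j$, and
$$\Phi(z):=\sum_{j\in I}d_{C_j}^2(z),\qquad \Phi_*:=\min_{z\in\HH}\Phi(z).$$
The minimizers of $\Phi$ are the \emph{least squares solutions}. They are the fixed points of the average $\frac1m\sum_jP_j$.

A \emph{control} is a finite word $(i_1,\dots,i_n)$ over $I$ in which every index occurs. A \emph{cycle} of this control is a tuple $(x_0,\dots,x_n)$ such that
\begin{equation}\label{e:cycle}
x_t=P_{i_t}x_{t-1}\quad(1\leq t\leq n),\qquad x_n=x_0.
\end{equation}
Thus cycles correspond to fixed points of the composition $P_{i_n}\cdots P_{i_1}$, and they are the weak limit cycles of the method that repeats the control periodically. The \emph{centroid} of the cycle is $c:=\frac1n\sum_{t=1}^nx_t$.

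Byrne \cite{Byrne} asked whether least squares solutions can be computed from limit cycles. For $m=2$, Wang and Bauschke \cite{WB} showed that they can: the least squares solutions are the midpoints of the cycles of alternating projections. They left the case $m\geq3$ open.

To make the question quantitative, let $\WW$ be a set of controls. A \emph{recovery rule based on $\WW$} is an arbitrary map that receives the set of all cycles of each $w\in\WW$, and nothing else about the family, and returns a point $y\in\HH$. The rule \emph{has factor $\rho$} if $\Phi(y)\leq\rho\,\Phi_*$ for every family. Factor $1$ means exact recovery. Put
\begin{equation}\label{e:GQ}
G(\tau):=\sum_{l\geq1}(\tau-l)_+,\qquad Q(\tau):=\sum_{l\geq1}(\tau-l)_+^2 .
\end{equation}
For $m\geq3$, let $\tau_m$ be the unique solution in $(2,m)$ of
\begin{equation}\label{e:tau}
G(\tau)^2-Q(\tau)=2(m-\tau)G(\tau),
\end{equation}
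and set
\begin{equation}\label{e:rho}
\rho_m:=\bigg(\frac{G(\tau_m)}{m-1}\bigg)^2,\qquad
\rcyc_m:=\frac14\bigg(1+\sqrt{\frac{m+1}{3}}\,\bigg)^2 .
\end{equation}

\emph{Our main result (Theorem~\ref{t:main}) is that the cycles of all controls determine a least squares solution up to the factor $\rho_m$, and that no recovery rule has a smaller factor when $\dim\HH\geq m$. This factor is less than $4$ for any number of sets. For controls without repetitions the factor is $\rcyc_m\sim m/12$, and it is optimal when $\dim\HH\geq m^2+m$ (Theorem~\ref{t:cyc}).}

Earlier work on three or more sets has gone in other directions. Bauschke, Wang and Wylie \cite{BWW} describe the fixed points of an average of resolvents through a system in the product space, whose solutions are not cycles when $m\geq 3$. Baillon, Combettes and Cominetti \cite{BCC} proved that cycles of three or more sets have no variational characterization. Alwadani, Bauschke, Revalski and Wang \cite{ABRW} described the fixed point set of a composition as an intersection of translates of the sets. One can also under-relax the projections and let the relaxation parameter tend to zero \cite{CEG,DP}, although the resulting cycles need not converge \cite{CRW}. Here the projections are never relaxed, and the optimal factors \eqref{e:rho} appear to be new.

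We use several known ideas. Bounding all rules at once by two instances with the same data is the basic device of optimal recovery \cite{MR}. The upper bound splits a random sequence into a martingale difference and a telescoping term, as in \cite{Gordin}. The lower bound uses the move-to-front rule, which is known to be a combinatorial projection onto faces of the braid arrangement \cite{BHR,BD}. We observe that on suitable permutohedra it is also a metric projection.

Section~\ref{s:aux} contains the tools. In Section~\ref{s:all} we construct the optimal random controls and the extremal families, and prove the main result. Controls without repetitions are treated in Section~\ref{s:cyc}. In Section~\ref{s:prox} we obtain the factor $4$ for arbitrary weights and for proximal mappings of nonnegative functions, one of which has a bounded domain. Examples are given in Section~\ref{s:ex}.

Our terminology is that of \cite{BC}. We write $\alpha_+:=\max\{\alpha,0\}$. In $\RR^m$, the standard basis is $(e_j)_{j\in I}$, the all-ones vector is $\one$, and $\Pi$ is the orthogonal projection onto $\one^\perp$. The space $\HH^m$ carries the norm $(\sum_j\|y_j\|^2)^{1/2}$, and an $m\times m$ matrix $A$ acts on it by $(Ay)_j=\sum_iA_{ji}y_i$. For $a\in\RR^m$ and $x\in\HH$ we put $a\otimes x:=(a_jx)_{j\in I}$, so that $\|a\otimes x\|=\|a\|\,\|x\|$. The \emph{steps} of a cycle are $u_t:=x_{t-1}-x_t$. We let $n_j$ be the number of occurrences of $j$ in the control, and $c_j:=n_j^{-1}\sum_{t:\,i_t=j}x_t$. By convexity $c_j\in C_j$, and hence
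\begin{equation}\label{e:spread}
\Phi(c)\leq\sum_{j\in I}\|c_j-c\|^2 .
\end{equation}
Cycles, steps and centroids for other operators $T_1,\dots,T_m$ are defined in the same way. From now on, $m\geq3$.

\section{Facts and auxiliary results}\label{s:aux}

\begin{fact}[see \cite{BC}]\label{f:basic}
Let $C\subseteq\HH$ be nonempty, closed and convex.
\begin{enumerate}
\item $y=P_Cx$ if and only if $y\in C$ and $\scal{x-y}{y'-y}\leq0$ for all $y'\in C$.
\item $d_C^2$ is convex and differentiable, with gradient $2(\Id-P_C)$.
\item Every proximal mapping $T$, and in particular $P_C$, is firmly nonexpansive:
\begin{equation}\label{e:firm}
\|Tx-Tx'\|^2+\|(x-Tx)-(x'-Tx')\|^2\leq\|x-x'\|^2 .
\end{equation}
\end{enumerate}
\end{fact}

\begin{fact}\label{f:exist}
If $T_1,\dots,T_m:\HH\to\HH$ are nonexpansive and one of them has a bounded range, then every control has a cycle.
\end{fact}
\begin{proof}
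The composition is nonexpansive and maps $\HH$ into a closed ball, so the Browder--G\"ohde--Kirk theorem applies \cite[Theorem~4.29]{BC}.
\end{proof}

\begin{fact}[{see \cite[Theorem~1.10.2]{Norris}}]\label{f:erg}
The empirical distribution of an irreducible Markov chain on a finite set converges almost surely to its stationary distribution.
\end{fact}

Since one of the sets is bounded, $\Phi$ is coercive and has a minimizer $z$. We fix one and put $r_j:=P_jz-z$ and $r:=(r_j)_{j\in I}$. By Fact~\ref{f:basic}(ii),
\begin{equation}\label{e:r}
\sum_{j\in I}r_j=0,\qquad \|r\|^2=\Phi_* .
\end{equation}

\begin{lemma}\label{l:steps}
Any two cycles of a control $(i_1,\dots,i_n)$ have the same steps, and
\begin{equation}\label{e:ball}
\sum_{t=1}^n\|u_t+r_{i_t}\|^2\leq\sum_{t=1}^n\|r_{i_t}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The first assertion is well known and follows by summing \eqref{e:firm} around the two cycles. Summing $\|x_{t-1}-z\|^2=\|x_t-z\|^2+2\scal{u_t}{x_t-z}+\|u_t\|^2$ over $t$ gives
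\begin{equation}\label{e:loop}
\sum_t\scal{u_t}{z-x_t}=\tfrac12\sum_t\|u_t\|^2 .
\end{equation}
By Fact~\ref{f:basic}(i), $\scal{u_t}{z+r_{i_t}-x_t}\leq0$. Hence $\sum_t(\|u_t\|^2+2\scal{u_t}{r_{i_t}})\leq0$, which is \eqref{e:ball}.
\end{proof}

Each point of a cycle depends on the whole control, including its future indices. The next lemma shows that martingale cancellation nevertheless holds along the cycles of a long random control.

\begin{lemma}\label{l:mart}
Let $T_1,\dots,T_m:\HH\to\HH$ be firmly nonexpansive, one of them with a bounded range. Let $(i_t)_{t\geq1}$ in $I$ and $(\mu_t)_{t\geq1}$ in $\RR^m$ be adapted to a filtration $(\FF_t)_{t\geq0}$. Suppose that there are $B,\eta>0$ such that, for all $t\geq 1$,
$$\|\mu_t\|\leq B,\qquad \EE(\mu_t\mid\FF_{t-1})=0,\qquad
\PP\big(\{i_t,\dots,i_{t+m-1}\}=I\mid\FF_{t-1}\big)\geq\eta .$$
Then, with probability tending to $1$ as $n\to\infty$, the word $(i_1,\dots,i_n)$ is a control and each of its cycles satisfies
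\begin{equation}\label{e:mart}
\max_t\|x_t-c\|+\Big\|\sum_{t=1}^n\mu_t\otimes(x_{t-1}-c)\Big\|\leq n^{15/16}.
\end{equation}
\end{lemma}
\begin{proof}
Assume that $T_1$ has a bounded range. Choose $R>0$ with $\|T_1x\|\leq R$ for all $x$ and $\|T_j0\|\leq R$ for all $j$. Then $\|T_jx\|\leq\|x\|+R$. Put $\ell:=\lceil n^{1/8}\rceil$ and $D:=2R\ell$, and define $x_0':=0$ and $x_t':=T_{i_t}x_{t-1}'$.

Let $\Omega_n$ be the event that every block of $\ell$ consecutive terms of $(i_1,\dots,i_n)$ contains all indices. Its complement has probability at most $n(1-\eta)^{\lfloor\ell/m\rfloor}\to0$. On $\Omega_n$, every cycle satisfies $\|x_t\|\leq R\ell$ for $t\geq\ell$. In particular $\|x_0\|=\|x_n\|\leq R\ell$, so $\|x_t\|\leq D$ for all $t$. Likewise $\|x_t'\|\leq D$ for $t\leq n$. By \eqref{e:firm}, the vectors $y_t:=x_t-c-x_t'$ satisfy
\begin{equation}\label{e:slow}
\|y_t\|\leq3D,\qquad\sum_{t=1}^n\|y_t-y_{t-1}\|^2\leq\|x_0-x_0'\|^2\leq D^2 .
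\end{equation}

On $\Omega_n$, the sum $\sum_t\mu_t\otimes x'_{t-1}$ equals the sum $N$ of those terms for which $\|x'_{t-1}\|\leq D$. These truncated terms are martingale differences, so $\EE\|N\|^2\leq nB^2D^2$.

For the remaining part, put $\alpha:=n^{-1/2}$, $\nu_0:=0$ and $\nu_t:=(1-\alpha)\nu_{t-1}+\mu_t$. Orthogonality of the $\mu_t$ gives $\EE\|\nu_t\|^2\leq B^2/\alpha$. Summation by parts yields
$$\sum_{t=1}^n\mu_t\otimes y_{t-1}
=\nu_n\otimes y_n-\sum_{t=1}^n\nu_t\otimes(y_t-y_{t-1})+\alpha\sum_{t=1}^n\nu_{t-1}\otimes y_{t-1}.$$
By \eqref{e:slow}, this has norm at most $DZ$, where
$$Z:=3\|\nu_n\|+\Big(\sum_{t=1}^n\|\nu_t\|^2\Big)^{1/2}+3\alpha\sum_{t=1}^n\|\nu_{t-1}\|,
\qquad \EE Z\leq7Bn^{3/4}.$$
So on $\Omega_n$ the left side of \eqref{e:mart} is at most $2D+\|N\|+DZ$. This bound does not depend on the cycle, and its expectation is $O(n^{7/8})$. Markov's inequality finishes the proof.
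\end{proof}

We now turn to the constants. For $\tau\in[1,m]$, let $\theta(\tau)=(\theta_0,\dots,\theta_{m-1})$ be obtained from
\begin{equation}\label{e:theta}
\big(\tau-m,\ (\tau-1)_+,\ (\tau-2)_+,\ \dots,\ (\tau-m+1)_+\big)
\end{equation}
by subtracting the mean of the entries from each entry. Define the continuous function
$$U(\tau):=\frac{|\theta_0|}{m-1}+\frac{\|\theta\|}{\sqrt{m(m-1)}} .$$

\begin{lemma}\label{l:const}
Equation \eqref{e:tau} has exactly one solution $\tau_m\in(2,m)$. Write $G=G(\tau_m)$, $Q=Q(\tau_m)$ and $p:=(G^2+Q)/(2G)$. Then the following hold.
\begin{enumerate}
\item $\sum_{l=1}^{m-1}(m-l)(\tau_m-l)_+=pG$.
\item $U(\tau_m)=U(\min\{\tau_m,m-1\})=\sqrt{\rho_m}$.
\item $1<\rho_m<4$, and $\rho_m=4-\frac{32}{3\sqrt m}+O(1/m)$ as $m\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equation \eqref{e:tau} says that the continuous function $F(\tau):=G(\tau)-Q(\tau)/G(\tau)+2\tau-2m$ vanishes. On $(k,k+1)$, for an integer $k\geq1$, we have $G'(\tau)=k$ and $Q'(\tau)=2G(\tau)$. Thus $F'(\tau)=k(1+Q(\tau)/G(\tau)^2)>0$. Since $F(2)=4-2m<0<F(m)$, the solution exists and is unique. At $\tau=\tau_m$,
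\begin{equation}\label{e:p}
m-\tau=G-p,\qquad Q=2pG-G^2 .
\end{equation}

(i). Writing $m-l=(m-\tau)+(\tau-l)$, we see that the sum is $(m-\tau)G+Q=pG$.

(ii). By \eqref{e:p}, the entries of \eqref{e:theta} have sum $p$, and their squares have sum $(G-p)^2+Q=p^2$. Therefore $\|\theta\|^2=p^2(m-1)/m$ and $|\theta_0|=G-p+p/m$. It follows that
$$U(\tau_m)=\frac{G}{m-1}-\frac pm+\frac pm=\sqrt{\rho_m}.$$
On $[m-1,m]$, changing $\tau$ adds the same number to all entries of \eqref{e:theta}, so $U$ is constant there.

(iii). We have
\begin{equation}\label{e:G}
G=2m-2\tau+Q/G .
\end{equation}
Since $Q/G\leq\tau-1$, this gives $G<2(m-1)$. The two smallest positive terms of $G$ are $x$ and $1+x$ for some $x\in(0,1]$, so $Q-G\geq x(x-1)+(1+x)x>0$. Adding $G\geq2\tau-3$ to \eqref{e:G} now gives $G>m-1$. Finally, $G=\tau^2/2+O(\tau)$ and $Q/G=2\tau/3+O(1)$. Thus \eqref{e:G} yields $\tau_m=2\sqrt m+O(1)$ and $G=2m-\frac83\sqrt m+O(1)$.
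\end{proof}

\section{Cycles of arbitrary controls}\label{s:all}

\subsection{Random controls that avoid recently used sets}

A \emph{list} is an ordering $s=(s_0,\dots,s_{m-1})$ of $I$, and the index $s_k$ is said to have \emph{rank} $k$. Moving the index of rank $k$ to the front produces the list
$$M_ks:=(s_k,s_0,\dots,s_{k-1},s_{k+1},\dots,s_{m-1}).$$
For real numbers $a=(a_0,\dots,a_{m-1})$, let $a[s]\in\RR^m$ be the vector whose coordinate $s_l$ equals $a_l$ for every $l$.

\begin{definition}\label{d:chain}
Let $\tau\in[1,m-1)$. Let $k_1,k_2,\dots$ be independent, with
$$\PP(k_t=k)=\pi_k:=\frac{\min\{1,(k+1-\tau)_+\}}{m-\tau}\qquad(0\leq k\leq m-1).$$
Put $s^0:=(1,\dots,m)$ and $s^t:=M_{k_t}s^{t-1}$, and let $i_t$ be the first entry of $s^t$. We call $(i_t)_{t\geq1}$ the \emph{$\tau$-avoiding sequence}.
\end{definition}

The numerator of $\pi_k$ is the length of $[k,k+1]\cap[\tau,m]$, so the $\pi_k$ sum to $1$. For an integer $\tau$, the next index is drawn uniformly from those that are not among the $\tau$ most recently used.

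Let $h$ be obtained from $((\tau-l)_+)_{0\leq l\leq m-1}$ by subtracting its mean, and let $\theta=\theta(\tau)$. Define
$$h^t:=h[s^t],\qquad\theta^t:=\theta[s^t],\qquad\xi_t:=me_{i_t}-\one,\qquad\mu_t:=h^t-h^{t-1}-\xi_t .$$
Comparison with \eqref{e:theta} shows that
\begin{equation}\label{e:split}
\theta^t=h^t-\xi_t=h^{t-1}+\mu_t .
\end{equation}

\begin{lemma}\label{l:chain}
Let $\FF_t$ be generated by $k_1,\dots,k_t$.
\begin{enumerate}
\item The sequences $(i_t)$ and $(\mu_t)$ satisfy the hypotheses of Lemma~\ref{l:mart}.
\item Almost surely, the empirical distribution of $s^1,\dots,s^n$ converges to the uniform distribution on lists.
\end{enumerate}
\end{lemma}
\begin{proof}
(i). Suppose that $j$ has rank $k$ in $s^{t-1}$. Its next rank is $0$ if $k_t=k$, it is $k+1$ if $k_t>k$, and it is $k$ otherwise. So coordinate $j$ of $\EE(\mu_t\mid\FF_{t-1})$ is
$$1+\pi_k\big(\tau-(\tau-k)_+-m\big)-\big((\tau-k)_+-(\tau-k-1)_+\big)\sum_{l>k}\pi_l .$$
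If $k\geq\tau$, this is $1+\pi_k(\tau-m)=0$. If $k+1\leq\tau$, then $\pi_0=\dots=\pi_k=0$, and it is $1-1=0$. If $k<\tau<k+1$, it is
$$1+\pi_k(k-m)-(\tau-k)(1-\pi_k)=k+1-\tau-\pi_k(m-\tau)=0 .$$
The $\mu_t$ are uniformly bounded. Moreover, $m$ consecutive draws of the rank $m-1$ produce all indices, so we may take $\eta=\pi_{m-1}^m$.

(ii). Each $M_k$ is a bijection, so the uniform distribution is stationary. Since $\tau<m-1$, both $\pi_{m-2}$ and $\pi_{m-1}$ are positive. The map $M_{m-1}$ rotates the list, while $M_{m-2}$ swaps the last two entries and then rotates. These two maps generate all permutations of the positions. Hence the chain is irreducible, and Fact~\ref{f:erg} applies.
\end{proof}

\subsection{The centroid of a cycle}

\begin{theorem}\label{t:upper}
Let $\tau\in[1,m-1)$, let $(i_t)$ be the $\tau$-avoiding sequence, and fix a family and $\delta>0$. With probability tending to $1$ as $n\to\infty$, the word $(i_1,\dots,i_n)$ is a control and each of its cycles satisfies
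$$\Phi(c)\leq\sum_{j\in I}\|c_j-c\|^2\leq\big(U(\tau)^2+\delta\big)\Phi_* .$$
\end{theorem}
\begin{proof}
The first inequality is \eqref{e:spread}. By Lemmas~\ref{l:mart} and~\ref{l:chain}(i), we may assume that the word is a control and that \eqref{e:mart} holds. If $\Phi_*=0$, then all steps vanish by \eqref{e:ball}, and $c_j=c$ for all $j$. So assume that $\Phi_*>0$.

Put $\bar x_t:=x_t-c$. By \eqref{e:split} and $\bar x_t=\bar x_{t-1}-u_t$,
$$\xi_t\otimes\bar x_t=h^t\otimes\bar x_t-h^{t-1}\otimes\bar x_{t-1}-\mu_t\otimes\bar x_{t-1}+\theta^t\otimes u_t .$$
Since $\sum_{t=1}^n\bar x_t=0$, component $j$ of $\sum_t\xi_t\otimes\bar x_t$ is $mn_j(c_j-c)$. Summing over $t$ and using \eqref{e:mart}, we obtain
\begin{equation}\label{e:key}
\Big\|\Big(\frac{mn_j}{n}(c_j-c)\Big)_{j\in I}\Big\|
\leq\Big\|\frac1n\sum_t\theta^t\otimes u_t\Big\|+(1+2\|h\|)\,n^{-1/16}.
\end{equation}

Let $A_n:=\frac1n\sum_t\theta^t(\theta^t)^{\mathsf T}$. For $y\in\HH^m$ and $b_1,\dots,b_n\in\HH$, the Cauchy--Schwarz inequality gives
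$$\Big\langle y,\frac1n\sum_t\theta^t\otimes b_t\Big\rangle
=\frac1n\sum_t\Big\langle\sum_j\theta^t_jy_j,b_t\Big\rangle
\leq\|A_n\|_{\rm op}^{1/2}\,\|y\|\Big(\frac1n\sum_t\|b_t\|^2\Big)^{1/2}.$$
Take $b_t=u_t+r_{i_t}$ and apply \eqref{e:ball}. This yields
\begin{equation}\label{e:cs}
\Big\|\frac1n\sum_t\theta^t\otimes u_t\Big\|
\leq\|A_n\|_{\rm op}^{1/2}\Big(\frac1n\sum_t\|r_{i_t}\|^2\Big)^{1/2}
+\Big\|\frac1n\sum_t\theta^t\otimes r_{i_t}\Big\| .
\end{equation}
The right side does not depend on the cycle, and Lemma~\ref{l:chain}(ii) gives its almost sure limit. First, $n_j/n\to1/m$, so $\frac1n\sum_t\|r_{i_t}\|^2\to\Phi_*/m$. Next, the limit of $A_n$ commutes with all permutation matrices, annihilates $\one$, and has trace $\|\theta\|^2$. It therefore equals $\|\theta\|^2\Pi/(m-1)$. Finally, by \eqref{e:r}, component $j$ of $\frac1n\sum_t\theta^t\otimes r_{i_t}$ tends to
$$\frac1m\Big(\theta_0r_j-\frac{\theta_0}{m-1}\sum_{i\neq j}r_i\Big)=\frac{\theta_0}{m-1}\,r_j .$$
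So the right side of \eqref{e:cs} tends to $U(\tau)\sqrt{\Phi_*}$. As $mn_j/n\to1$ and $\Phi_*>0$, the result follows from \eqref{e:key}.
\end{proof}

\subsection{Families with the same cycles}

Both of our lower bounds come from adding to each set a distant vertex that no cycle detects.

\begin{lemma}\label{l:hide}
Let $\WW$ be a set of controls and let $e\in\HH$ be a unit vector. For $j\in I$, let $K_j\subseteq e^\perp$ be a nonempty polytope and let $q_j,b_j\in e^\perp$. Let $\beta,\rho>0$ and $q\in\HH$. Assume the following.
\begin{enumerate}
\item Each control in $\WW$ has a cycle for $(K_j)_{j\in I}$ such that $\scal{u_t}{q_{i_t}-x_t}<0$ whenever $u_t\neq0$.
\item $\sum_jb_j=0$, $\|b_j\|\leq1$, and $\scal{b_j}{x}\geq\beta$ for all $x\in K_j$.
\item $\rho\sum_j\|q_j-q\|^2<m\beta^2$.
\end{enumerate}
Then, for all large $\zeta>0$, the two families $C_j^\pm:=\conv(K_j\cup\{q_j\pm\zeta e\})$ have the same cycles for every control in $\WW$, and their least squares functions satisfy
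\begin{equation}\label{e:defeat}
\inf_{y\in\HH}\max\big\{\Phi^+(y)-\rho\Phi^+_*,\ \Phi^-(y)-\rho\Phi^-_*\big\}>0 .
\end{equation}
In particular, no recovery rule based on $\WW$ has factor $\rho$.
\end{lemma}
\begin{proof}
Fix a control in $\WW$ and take the cycle $(x_t)$ from (i). Its steps are orthogonal to $e$, so by Fact~\ref{f:basic}(i) it is a cycle for both new families. By (ii) the sets $K_j$ have no common point. Hence $u_t\neq0$ for some $t$.

Let $(x'_0,\dots,x'_n)$ be any cycle of this control for either new family. By Lemma~\ref{l:steps} it has the same steps, so $x'_t$ maximizes $\scal{u_t}{\cdot}$ over $C^\pm_{i_t}$. The strict inequality in (i) forces $x_t'\in K_{i_t}$. Consequently the whole cycle lies in $e^\perp$. Reflection in $e^\perp$ exchanges the two families and fixes this cycle. Thus the families have the same cycles.

Put $\varepsilon:=\zeta^{-1}\max_j(\beta-\scal{b_j}{q_j})_+$. Then $\scal{b_j+\varepsilon e}{x}\geq\beta$ for all $x\in C_j^+$. If $\scal ye\leq0$, then
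$$\sqrt{1+\varepsilon^2}\sum_jd_{C_j^+}(y)\geq\sum_j\big(\beta-\scal{b_j+\varepsilon e}{y}\big)\geq m\beta,$$
and so $\Phi^+(y)\geq m\beta^2/(1+\varepsilon^2)$. If $\scal ye\geq0$, the same bound holds for $\Phi^-(y)$. On the other hand,
$$\Phi_*^\pm\leq\Phi^\pm(q\pm\zeta e)\leq\sum_j\|q_j-q\|^2 .$$
Since $\varepsilon\to0$ as $\zeta\to\infty$, (iii) gives \eqref{e:defeat}. A recovery rule returns the same point for both families, so it cannot have factor $\rho$.
\end{proof}

\subsection{Projections onto facets of a permutohedron}

Let $g_1\geq g_2\geq\dots\geq g_{m-1}\geq0$ with $g_1>0$, and put
$$G_k:=\sum_{l=1}^kg_l,\qquad Q_k:=\sum_{l=1}^kg_l^2,\qquad p:=\frac{G_{m-1}^2+Q_{m-1}}{2G_{m-1}} .$$
Define $a=(a_0,\dots,a_{m-1})$ by $a_{l-1}-a_l=g_l$ and $\sum_la_l=0$. Then
\begin{equation}\label{e:a0}
ma_0=\sum_{l=1}^{m-1}(a_0-a_l)=\sum_{l=1}^{m-1}(m-l)g_l .
\end{equation}
The points $a[s]$ are the vertices of a permutohedron in $\one^\perp$. We consider its facets
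\begin{equation}\label{e:facet}
K_j:=\conv\{a[s]\mid s_0=j\}\qquad(j\in I).
\end{equation}

\begin{lemma}\label{l:mtf}
Let $s$ be a list and let $j=s_k$. Put $x:=a[s]$, $y:=a[M_ks]$ and $u:=x-y$.
\begin{enumerate}
\item \textup{({\bf Move-to-front is a projection})} $P_{K_j}x=y$.
\item If $u\neq0$ and $p'>p$, then $\scal{u}{p'\Pi e_j-y}<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $k=0$, then $x=y\in K_j$. Let $k\geq1$. With coordinates arranged in the order of the list $M_ks$,
$$y=(a_0,a_1,\dots,a_{m-1}),\qquad u=(-G_k,\ g_1,\dots,g_k,\ 0,\dots,0).$$

(i). The vertices of $K_j$ arise from $y$ by permuting its last $m-1$ coordinates. Those coordinates are nonincreasing in both $y$ and $u$. By the rearrangement inequality, $y$ maximizes $\scal u\cdot$ over $K_j$. Now apply Fact~\ref{f:basic}(i).

(ii). Since $\|x\|=\|y\|$, we have $\scal uy=-\frac12\|u\|^2$. Since $u\perp\one$, it follows that
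$$\scal{u}{p'\Pi e_j-y}=-p'G_k+\tfrac12(G_k^2+Q_k).$$
It suffices to show that the quotient $(G_k^2+Q_k)/G_k$ is nondecreasing in $k$, because its last value is $2p$. Passing from $k$ to $k+1$ adds $g_{k+1}$ to the denominator and $2G_{k+1}g_{k+1}$ to the numerator. As $Q_k\leq G_k^2$, we have $2G_{k+1}\geq(G_k^2+Q_k)/G_k$, and so the quotient does not decrease.
\end{proof}

\subsection{The optimal factor}

\begin{theorem}\label{t:main}
Let $m\geq3$ and let $\rho_m$ be given by \eqref{e:rho}.
\begin{enumerate}
\item \textup{({\bf One cycle})} For every $\delta>0$ there is $\tau\in[1,m-1)$, depending only on $m$ and $\delta$, with the following property. For every family, with probability tending to $1$ as $n\to\infty$, the first $n$ terms of the $\tau$-avoiding sequence form a control, and the centroid of each of its cycles satisfies $\Phi(c)\leq(\rho_m+\delta)\Phi_*$.
\item \textup{({\bf A rule with factor $\rho_m$})} Let $\widehat C_j$ be the closed convex hull of all points $x_t$ with $i_t=j$, taken over all cycles of all controls. Then $\sum_jd^2_{\widehat C_j}$ has a minimizer, and every minimizer $y$ satisfies $\Phi(y)\leq\rho_m\Phi_*$.
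\item \textup{({\bf Optimality})} Let $\dim\HH\geq m$ and $0<\rho<\rho_m$. There are two families of polytopes that have the same cycles for every control and satisfy \eqref{e:defeat}. Hence no recovery rule has factor $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i). By Lemma~\ref{l:const}(ii) and the continuity of $U$, there is $\tau\in[1,m-1)$ with $U(\tau)^2<\rho_m+\delta$. Apply Theorem~\ref{t:upper}.

(ii). By Fact~\ref{f:exist}, $\varnothing\neq\widehat C_j\subseteq C_j$. One of these sets is bounded, so a minimizer $y$ exists. Let $\delta>0$. With $\tau$ as in (i), Theorem~\ref{t:upper} and Fact~\ref{f:exist} provide a cycle with $\sum_j\|c_j-c\|^2\leq(\rho_m+\delta)\Phi_*$. Since $c_j\in\widehat C_j$,
$$\Phi(y)\leq\sum_jd^2_{\widehat C_j}(y)\leq\sum_jd^2_{\widehat C_j}(c)\leq(\rho_m+\delta)\Phi_* .$$
Let $\delta\downarrow0$.

(iii). Identify $\RR^m$ with a subspace of $\HH$, and use the polytopes \eqref{e:facet} with $g_l=(\tau_m-l)_+$. The number $p$ is then the one in Lemma~\ref{l:const}. By \eqref{e:a0} and Lemma~\ref{l:const}(i), $ma_0=pG(\tau_m)$. For $p'>p$, we check the hypotheses of Lemma~\ref{l:hide} with
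$$e=\frac{\one}{\sqrt m},\quad q_j=p'\Pi e_j,\quad q=0,\quad b_j=\sqrt{\frac m{m-1}}\,\Pi e_j,\quad\beta=\sqrt{\frac m{m-1}}\,a_0 .$$

Given a control, move its indices to the front of a list one after another. Whatever the initial list, the final list $s$ orders the indices by their last occurrence, with the most recent first. Starting from $s$, we therefore return to $s$. By Lemma~\ref{l:mtf}, the corresponding vertices form a cycle that satisfies hypothesis (i). Hypothesis (ii) holds because $\|\Pi e_j\|^2=(m-1)/m$ and $\scal{\Pi e_j}{x}=a_0$ on $K_j$. Finally,
$$\frac{m\beta^2}{\sum_j\|q_j\|^2}=\frac{m^2a_0^2}{(m-1)^2p'^2}=\rho_m\Big(\frac p{p'}\Big)^2,$$
which exceeds $\rho$ when $p'$ is close to $p$.
\end{proof}

\begin{remark}
The obstruction is not caused by periodicity. By Lemma~\ref{l:mtf}, any sequence of projections that starts at a vertex $a[s]$ is the same for the two families in (iii), even if its indices are chosen adaptively from the points observed so far.
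\end{remark}

\section{Cycles of controls without repetitions}\label{s:cyc}

We now restrict the controls to those that contain every index exactly once. Up to rotation, such a control is a cyclic permutation $\sigma$ of $I$, where $\sigma(j)$ is the successor of $j$. We label the points of a cycle by their sets. A cycle is then a point $y\in\HH^m$ with $y_j=P_jy_{\sigma^{-1}(j)}$ for all $j$, and its vector of steps is $(R_\sigma-\Id)y$, where $(R_\sigma y)_j:=y_{\sigma^{-1}(j)}$.

We invert $R_\sigma-\Id$ by means of a skew matrix, as in \cite{ABRW}. Put
$$S_\sigma:=\sum_{l=1}^{m-1}\frac{2l-m}{m}R_\sigma^{\,l},\qquad\omega:=\sqrt{\frac{m+1}3},$$
so that $\rcyc_m=(1+\omega)^2/4$. Matrices are equipped with the Frobenius inner product, and $\EE_\sigma$ denotes the average over the $(m-1)!$ cyclic permutations.

\begin{lemma}\label{l:S}
The matrices $S_\sigma$ are pairwise distinct and skew, they annihilate $\one$, and
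$$(R_\sigma-\Id)(S_\sigma-\Id)=2\Pi,\qquad\|S_\sigma\|^2=(m-1)(\omega^2-1),$$
$$\EE_\sigma S_\sigma=0,\qquad\EE_\sigma S_\sigma S_\sigma^{\mathsf T}=(\omega^2-1)\Pi .$$
\end{lemma}
\begin{proof}
The unique smallest entry in row $j$ lies in column $\sigma^{-1}(j)$, so $S_\sigma$ determines $\sigma$. The coefficients change sign under $l\mapsto m-l$. Hence $S_\sigma\one=0$ and $S_\sigma^{\mathsf T}=S_{\sigma^{-1}}=-S_\sigma$, which also gives $\EE_\sigma S_\sigma=0$. Comparing coefficients of the powers of $R_\sigma$, we get
$$(R_\sigma-\Id)S_\sigma=\Id+R_\sigma-\tfrac2m\one\one^{\mathsf T},$$
and the first identity follows. Next, $\|S_\sigma\|^2=\frac1m\sum_{l=1}^{m-1}(2l-m)^2=(m-1)(m-2)/3$. The matrix $\EE_\sigma S_\sigma S_\sigma^{\mathsf T}$ has this trace, annihilates $\one$, and commutes with all permutation matrices. This determines it.
\end{proof}

\begin{theorem}\label{t:cyc}
Let $m\geq3$ and let $\rcyc_m$ be given by \eqref{e:rho}.
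\begin{enumerate}
\item \textup{({\bf Barycenter of the cycles})} For every cyclic permutation $\sigma$, let $c^\sigma$ be the centroid of any one of its cycles. Then $\Phi(\EE_\sigma c^\sigma)\leq\rcyc_m\Phi_*$.
\item \textup{({\bf Optimality})} If $\dim\HH\geq m^2+m$, then no recovery rule based on the controls without repetitions has a factor smaller than $\rcyc_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i). Let $y^\sigma$ be the chosen cycle and let $u^\sigma:=(R_\sigma-\Id)y^\sigma$. The operator $R_\sigma-\Id$ is injective on tuples with sum zero. Hence Lemma~\ref{l:S} gives $2(y^\sigma-\one\otimes c^\sigma)=(S_\sigma-\Id)u^\sigma$. Averaging, and using $\EE_\sigma S_\sigma=0$, we obtain
$$2\,\EE_\sigma(y^\sigma-\one\otimes c^\sigma)=r+\EE_\sigma(S_\sigma-\Id)(u^\sigma+r).$$
By \eqref{e:ball}, $\|u^\sigma+r\|\leq\|r\|$. The matrix
$$\EE_\sigma(S_\sigma-\Id)(S_\sigma-\Id)^{\mathsf T}=\Id+(\omega^2-1)\Pi$$
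has operator norm $\omega^2$. So for every unit vector $x\in\HH^m$,
$$\big\langle x,\EE_\sigma(S_\sigma-\Id)(u^\sigma+r)\big\rangle
\leq\big(\EE_\sigma\|(S_\sigma-\Id)^{\mathsf T}x\|^2\big)^{1/2}\|r\|\leq\omega\|r\| .$$
Thus $\|\EE_\sigma y^\sigma-\one\otimes\EE_\sigma c^\sigma\|\leq\frac12(1+\omega)\|r\|$. As $\EE_\sigma y_j^\sigma\in C_j$, this proves (i).

(ii). \emph{Step 1: a model in which the projection inequalities hold after summation over $j$.} Define the matrices
$$V^\sigma:=-(\omega+1)\Pi-S_\sigma,\qquad
Y^\sigma:=(S_\sigma-\Id)V^\sigma=(\omega+1)\Pi-\omega S_\sigma-S_\sigma^2 .$$
Their row sums and column sums vanish. Symmetric matrices are orthogonal to skew ones, so Lemma~\ref{l:S} gives
\begin{equation}\label{e:trace}
\scal\Pi{Y^\sigma}=(m-1)\omega(\omega+1),\qquad
\scal{V^\sigma}{Y^{\sigma'}}=-(m-1)\omega(\omega+1)^2+\omega\scal{S_\sigma}{S_{\sigma'}} .
\end{equation}
Fix $p'>2\omega$. For $\sigma'\neq\sigma$ we obtain
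\begin{equation}\label{e:strict}
\begin{aligned}
\scal{V^\sigma}{Y^{\sigma'}-Y^\sigma}&=-\tfrac\omega2\|S_\sigma-S_{\sigma'}\|^2<0,\\
\scal{V^\sigma}{p'\Pi-Y^\sigma}&=-(m-1)(\omega+1)(p'-2\omega)<0 .
\end{aligned}
\end{equation}

\emph{Step 2: dividing these inequalities equally among the sets.} Identify $\RR^m\times\RR^{m\times m}$ with a subspace of $\HH$, and let $L>0$. For a matrix $X$ with rows $X_j$, put
$$\Lambda_jX:=(X_j,\ LX),\qquad N_jX:=\Big(X_j,\ \frac1L\Big(\frac1mX-e_je_j^{\mathsf T}X\Big)\Big).$$
Then $\scal{N_jX}{\Lambda_jX'}=\frac1m\scal X{X'}$. Moreover, $\sum_jN_jX=0$ if the column sums of $X$ vanish. Define
$$y_j^\sigma:=(0,LY^\sigma)+\sum_{i\in I}(S_\sigma-\Id)_{ji}\,N_iV^\sigma,\qquad q_j:=\Lambda_j(p'\Pi),$$
and let $K_j$ be the convex hull of the points $y_j^\sigma$, over all $\sigma$. By Lemma~\ref{l:S},
\begin{equation}\label{e:liftstep}
y^\sigma_{\sigma^{-1}(j)}-y_j^\sigma=2N_jV^\sigma .
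\end{equation}
The difference $y_j^\sigma-\Lambda_jY^\sigma$ has first component $0$ and second component $O(1/L)$. Thus, for every fixed matrix $X$,
\begin{equation}\label{e:approx}
\scal{N_jX}{y_j^\sigma}=\tfrac1m\scal X{Y^\sigma}+O(L^{-2})\qquad(L\to\infty).
\end{equation}
By \eqref{e:strict} and \eqref{e:approx}, for all large $L$ we have
$$\scal{N_jV^\sigma}{y_j^{\sigma'}-y_j^\sigma}<0\quad(\sigma'\neq\sigma),\qquad
\scal{N_jV^\sigma}{q_j-y_j^\sigma}<0 .$$
Together with \eqref{e:liftstep}, this shows that $y^\sigma$ is a cycle for $(K_j)_{j\in I}$ satisfying hypothesis (i) of Lemma~\ref{l:hide}.

\emph{Step 3: the factor.} The points $y_j^\sigma$, $q_j$ and $N_j\Pi$ are all orthogonal to $e:=(\one/\sqrt m,0)$. Put
$$b_j:=\frac{N_j\Pi}{\max_i\|N_i\Pi\|},\qquad\beta:=\min_{j,\sigma}\scal{b_j}{y_j^\sigma},\qquad q:=(0,Lp'\Pi).$$
As $L\to\infty$, we have $\|N_j\Pi\|^2\to(m-1)/m$. By \eqref{e:trace} and \eqref{e:approx}, $\beta\to\sqrt{(m-1)/m}\;\omega(\omega+1)$. So hypothesis (ii) of Lemma~\ref{l:hide} holds for large $L$. Since $\sum_j\|q_j-q\|^2=(m-1)p'^2$,
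$$\frac{m\beta^2}{\sum_j\|q_j-q\|^2}\to\frac{\omega^2(\omega+1)^2}{p'^2}=\rcyc_m\Big(\frac{2\omega}{p'}\Big)^2 .$$
Given $0<\rho<\rcyc_m$, choose $p'$ close to $2\omega$ and then $L$ large. Lemma~\ref{l:hide} completes the proof.
\end{proof}

\section{Proximal mappings and arbitrary weights}\label{s:prox}

Let $f_1,\dots,f_m:\HH\to[0,+\infty]$ be proper, lower semicontinuous and convex, and let $\lambda_j>0$ with $\sum_j\lambda_j=1$. Put
$$\env f(x):=\min_{y\in\HH}\big(f(y)+\tfrac12\|x-y\|^2\big),\qquad\Psi:=\sum_{j\in I}\lambda_j\env f_j .$$
The minimizers of $\Psi$ are the fixed points of $\sum_j\lambda_j\prox_{f_j}$, and they are the minimizers of the proximal average \cite{BGLW}. As in \cite{WB}, we scale the functions before composing their proximal mappings. The estimate \eqref{e:prox} below is of the usual kind for incremental proximal methods (see, e.g., \cite{Bert}), and Lemma~\ref{l:mart} carries it over to centroids of cycles.

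\begin{theorem}\label{t:prox}
Assume that one of the nonnegative functions $f_j$ has a bounded domain. Let $i_1,i_2,\dots$ be independent with $\PP(i_t=j)=\lambda_j$, and let $\delta>0$. With probability tending to $1$ as $n\to\infty$, the word $(i_1,\dots,i_n)$ is a control and each of its cycles for $T_j=\prox_{2f_j}$ satisfies
$$\Psi(c)\leq4\inf\Psi+\delta .$$
If $\HH$ is infinite-dimensional, then no constant smaller than $4$ has this property for all $m$.
\end{theorem}
\begin{proof}
Fix any $z\in\HH$ and redefine $r_j:=\prox_{f_j}z-z$. Since $u_t\in2\partial f_{i_t}(x_t)$,
$$2f_{i_t}(x_t)+\scal{u_t}{z+r_{i_t}-x_t}\leq2f_{i_t}(z+r_{i_t}).$$
Sum over $t$, and use \eqref{e:loop} and $\scal{u_t}{r_{i_t}}\geq-\frac14\|u_t\|^2-\|r_{i_t}\|^2$. This gives
$$\sum_t\big(2f_{i_t}(x_t)+\tfrac14\|u_t\|^2\big)\leq2\sum_t\env f_{i_t}(z).$$
Because the functions are nonnegative,
\begin{equation}\label{e:prox}
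\sum_t\env f_{i_t}(x_{t-1})\leq\sum_t\big(f_{i_t}(x_t)+\tfrac12\|u_t\|^2\big)\leq4\sum_t\env f_{i_t}(z).
\end{equation}
Let $c_j':=n_j^{-1}\sum_{t:\,i_t=j}x_{t-1}$ and $\Psi_n:=\sum_j(n_j/n)\env f_j$. By convexity and \eqref{e:prox}, $\sum_j(n_j/n)\env f_j(c_j')\leq4\Psi_n(z)$. Each $\sqrt{\env f_j}$ is an infimum of $1$-Lipschitz functions, so
$$\sqrt{\Psi_n(c)}\leq2\sqrt{\Psi_n(z)}+\max_j\|c_j'-c\| .$$
Apply Lemma~\ref{l:mart} with $\mu_t=e_{i_t}-(\lambda_j)_{j\in I}$. Component $j$ of the sum in \eqref{e:mart} is $n_j(c_j'-c)$, and $n_j/n\to\lambda_j$ almost surely. Hence $\max_j\|c'_j-c\|\to0$ in probability, uniformly over the cycles. Also $\Psi\leq\max_j(n\lambda_j/n_j)\Psi_n$ and $\Psi_n(z)\to\Psi(z)$. Choosing $z$ with $4\Psi(z)<4\inf\Psi+\delta$ proves the first assertion.

Let $0<\rho<4$, and choose $m$ with $\rho_m>\rho$. Take equal weights and the indicator functions of the two families in Theorem~\ref{t:main}(iii), so that $\Psi=\Phi^\pm/(2m)$. If the assertion held with $\rho$ in place of $4$, then for every $\delta>0$ some common cycle would satisfy it for both families. This contradicts \eqref{e:defeat}.
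\end{proof}

\section{Examples}\label{s:ex}

\begin{example}
On each interval $[k,k+1]$, equation \eqref{e:tau} is quadratic. With $k=\lfloor\tau_m\rfloor$, it gives
$$G(\tau_m)=\frac{k}{2(k+1)}\Big(2m-k-1+\sqrt{(2m-k-1)^2+\tfrac13(k+1)^2(k-1)}\,\Big).$$
Some rounded values follow.
$$\begin{array}{c|ccccc}
m&3&4&5&10&100\\\hline
\tau_m&2.577&3.145&3.604&5.468&19.164\\
\rho_m&1.161&1.312&1.447&1.881&3.093\\
\rcyc_m&1.161&1.312&1.457&2.124&11.568
\end{array}$$
In exact form, $\rho_3=\rcyc_3=\frac7{12}+\frac1{\sqrt3}$ and $\rho_4=\rcyc_4=\frac23+\frac{\sqrt{15}}6$. So for three sets in dimension at least three, the mean of the six points on one forward and one backward cycle has the best possible factor, even among rules that see all cycles of all controls. For large $m$, the optimal random control avoids about $2\sqrt m$ recently used sets.
\end{example}

\begin{example}
In $\RR^3$, let $K_j$ be the segment joining the two permutations of $(7,-2,-5)$ whose coordinate $j$ equals $7$. These are alternate sides of a hexagon. Here $(g_1,g_2)=(9,3)$ and $p=39/4$, so we may take $p'=10$. By Lemmas~\ref{l:hide} and~\ref{l:mtf}, for large $\zeta$ the two triples of triangles
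$$C_j^\pm=\conv\big(K_j\cup\{10\,\Pi e_j\pm\zeta\one/\sqrt3\}\big)$$
have the same cycles for every control. Both have $\Phi^\pm_*\leq200$. Yet $\max\{\Phi^+(y),\Phi^-(y)\}\geq220$ for every $y\in\RR^3$ when $\zeta$ is large, because $m\beta^2=220.5$.
\end{example}

\begin{remark}
Three questions are left open. Our lower bounds need a dimension that grows with $m$, and we do not know the optimal factors in smaller dimensions. For unequal weights we have only the upper bound of Theorem~\ref{t:prox}. Finally, in Theorem~\ref{t:main}(i) the law of the control does not depend on the sets, but the required length may. We do not know whether one control can achieve the factor $\rho_m+\delta$ for all families at once.
\end{remark}

\end{document}
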